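# A Non-Elementary Lower Bound for Coordinate Descent on Sums of Convex Ridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Voráček and Werner proved that max-sum diffusion stops within $\mathcal O(1/\varepsilon)$ iterations, with a constant exponential in the problem size. We study the corresponding constant for objectives $\sum_i\varphi_i(a_i^Tx)$, where the matrix $A$ is fixed and the $\varphi_i$ are arbitrary convex functions. Let $K(A)$ be the least number such that cyclic exact coordinate descent, started at distance $R$ from a minimizer of any such objective, makes at most $K(A)R/\varepsilon$ sweeps before a sweep in which all steps are below $\varepsilon$. We show that $K(A)$ has no elementary bound in the size of $A$, even for entries in $\{-1,0,1\}$: with $\mathcal O(k)$ rows and columns, it can exceed a tower of $k$ twos. The hard functions are piecewise affine and have very large descriptions. For sums of exponentials, with freely chosen update order and descent steps, we obtain doubly exponentially long trajectories. Finally, we show non-constructively that $K(A)$ is always finite.

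## 1 Introduction

Many inference algorithms for graphical models minimize a convex dual bound one variable at a time. The basic example is max-sum diffusion (Werner, 2007). Voráček & Werner (2024) proved its convergence by finding an energy, a weighted sum of sorted values of affine functions, that pays for every step. For $m$ affine functions with coefficients in $\{-1,0,1\}$, the steps have total length at most $2^{m+1}$ times the largest net change of a function value. This gives termination in $\mathcal O(1/\varepsilon)$ iterations. They asked whether the large constant belongs to the method or to the analysis.

The same question arises for every objective
$$f(x)=\sum_{i=1}^m\varphi_i(a_i^Tx),\qquad \varphi_i\colon\mathbb R\to\mathbb R\text{ convex}.\tag{1}$$
Such sums of convex ridge functions occur in sum-product diffusion, in generalized linear models and as duals of separable convex programs. The update of Voráček and Werner is the limit of the case $\varphi_i(t)=e^{\beta(t+b_i)}$ as $\beta\to\infty$. One would like a bound of their kind that depends only on the matrix.

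Earlier results on convergence of the iterates restrict the functions. Luo & Tseng (1992) prove linear convergence under curvature assumptions, and Khare & Rajaratnam (2014) treat $\ell_1$ penalties. On general smooth convex functions the iterates need not converge, even in the plane (Bolte & Pauwels, 2022). Steps are known to be summable for products of projections onto finitely many subspaces of a Euclidean space (Güntürk & Thao, 2019). For gradient flow on a convex function of $n$ variables, the path length is at most $2^{\mathcal O(n\log n)}$ times the distance to a minimizer (Manselli & Pucci, 1991; see also Gupta et al., 2021). These results might suggest a roughly exponential constant for (1).

### 1.1 Contributions

Our *main contribution* (§2) is that no fixed number of exponentials suffices. There are matrices with $\mathcal O(k)$ rows and columns and entries in $\{-1,0,1\}$ for which the worst-case constant over all $\varphi_i$ is at least a tower of $k$ twos. This holds for cyclic order and exact minimization, without any ties. The key is a mechanism by which three extra coordinates turn directions with entries of size $3N$ into directions with entries of size $2^N-1$.

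Our *second contribution* (§3) concerns sums of exponentials. If the order and the descent steps are chosen freely, a trajectory can be doubly exponentially long while all the affine functions change by at most a constant. Thus no energy with a singly exponential Lipschitz constant can pay for all descent steps at positive temperature.

Finally (§4), we show that the constant is finite for every matrix, so the tower bounds the growth of a finite quantity. This proof gives no explicit upper bound.

## 2 Minimizing a Sum of Convex Ridge Functions

Let $A\in\mathbb R^{m\times n}$ have rows $a_i^T$. Lengths and distances are measured in the $\ell_1$ norm $|\cdot|$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

We assume that $f$ has a minimizer. It then has one on every line. Indeed, along a ray from a minimizer in a recession direction, $f$ is constant and each term of (1) is affine. So $f$ is eventually constant on every parallel ray.

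**Algorithm 1** (cyclic coordinate descent). The input is a point $x$ and a precision $\varepsilon>0$.

1. For $j=1,\dots,n$, replace $x_j$ by the nearest minimizer of $x_j\mapsto f(x)$. We call this a *sweep*.
2. If some variable changed by at least $\varepsilon$, go to 1. Otherwise stop.

Let $K(A)\in[0,\infty]$ be the least number such that, for all $\varphi_i$, all $\varepsilon>0$ and all starting points within distance $R$ of a minimizer, there are at most $K(A)R/\varepsilon$ non-terminating sweeps.

**Theorem 2.1.** *For every $k\ge1$ there is a matrix $A$ with $\mathcal O(k)$ rows and columns and entries in $\{-1,0,1\}$ such that $K(A)\ge\operatorname{tow}(k)$.*

*More precisely, for every sufficiently small $\varepsilon$ there are convex piecewise-affine $\varphi_i$ and a starting point within distance $1$ of a minimizer for which Algorithm 1 makes at least $\operatorname{tow}(k)/\varepsilon$ non-terminating sweeps. All coordinate minimizers in these sweeps are unique.*

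**Theorem 2.2.** *For every real matrix $A$, $K(A)$ is finite. Moreover, consider any sequence of consecutive coordinate moves along each of which $f$ is strictly decreasing. If it starts within distance $R$ of a minimizer, its length is at most $K'R$, where $K'$ depends only on $A$.*

We prove Theorem 2.1 in this section and Theorem 2.2 in §4.

### 2.1 Tracks and Gears

We work with $y=Ax$ and the separable function $\Phi(y)=\sum_i\varphi_i(y_i)$. Coordinate moves become moves along the columns of $A$.

**Definition 2.3.** Let $\mathcal D\subset\mathbb R^m$ be a finite set of nonzero directions. A *descent step* is a segment from $y$ to $y+\lambda d$, with $d\in\mathcal D$ and $\lambda>0$, on which $\Phi$ is strictly decreasing. A *track* is a finite polygonal path whose edges are descent steps or *hops*. Hops are arbitrary segments.

We say that $\mathcal D$ *reaches* $L$ if, for every $\eta>0$, some separable convex piecewise-affine $\Phi$ has a track in $[0,1]^m$ with descent length at least $L$ and hop length at most $\eta$.

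Let $Z_m(G)$ be the set of nonzero integer vectors in $[-G,G]^m$.

**Example 2.4.** The set $Z_2(G)$ reaches $G$. Take $\Phi=2Gy_1+y_2$, start at $(1,0)$, and repeat the two moves $(-1/G,1)$ and $(0,-1)$ a total of $G$ times.

We will simulate large entries by small ones. A vector *conforms* to $z$ if each of its nonzero entries has the sign of the corresponding entry of $z$.

**Definition 2.5.** A *gear* for $z\in\mathbb R^m$ is a finite sequence of moves in $\mathbb R^{m+r}$ whose sum is $(z,0)$ and whose first $m$ entries conform to $z$.

Let $u\in\mathbb R^m$ satisfy $\langle z,u\rangle<0$. A *setting* assigns a convex piecewise-affine function to the range of each of the $r$ auxiliary coordinates. Together with $y\mapsto\langle u,y\rangle$, these functions must make every move strictly descending.

Several settings are *compatible* if, in each auxiliary coordinate, they can be ordered so that all slopes of one are at most all slopes of the next. In particular, linear settings are always compatible.

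**Lemma 2.6.** *Suppose each $z\in\mathcal D$ has a gear with moves along $\mathcal D'\subset\mathbb R^{m+r}$. Suppose also that any finitely many pairs $(z,u)$ with $\langle z,u\rangle<0$ have compatible settings. If $\mathcal D$ reaches $L$, then so does $\mathcal D'$.*

*Proof.* Cut the descent steps of a track at the kinks of the $\varphi_i$. On each resulting piece $y\to y+\lambda z$, the moving coordinates have constant slopes $u_i$, and $\langle z,u\rangle<0$. Choose compatible settings for all the pieces.

Replace each piece by $s$ repetitions of its gear, scaled by $\lambda/s$. Scale the setting too, keeping its slopes. The original coordinates stay in the box spanned by the piece and travel the same distance as before. All new moves are strictly descending.

Each auxiliary range now has length $\mathcal O(1/s)$. In each auxiliary coordinate, place these ranges side by side in the order of their slopes. This defines a single convex function, and for large $s$ the ranges fit in $[0,1]$. Between pieces, hop to the start of the next gear. The number of pieces does not depend on $s$, so the new hops have total length $\mathcal O(1/s)$. ∎

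One auxiliary coordinate squares the available entries.

**Lemma 2.7.** *If $Z_m(G^2+G)$ reaches $L$, then so does $Z_{m+1}(G)$.*

*Proof.* Write $z=Gb+b'$, where the integer vectors $b,b'$ conform to $z$ and have entries in $[-G,G]$. Use the moves $G(b,1)$ and $(b',-G)$. Give the auxiliary coordinate a slope strictly between $\langle b',u\rangle/G$ and $-\langle b,u\rangle$, and apply Lemma 2.6. ∎

Three auxiliary coordinates exponentiate them. Two of these coordinates cross intervals of doubling lengths, with one pairing of the intervals on the way up and a shifted pairing on the way down. The slopes needed on these intervals are not monotone. The third coordinate lets us add a large increasing sequence to them without changing the slope of any move.

**Lemma 2.8.** *Let $N\ge2$. If $Z_m(2^N-1)$ reaches $L$, then so does $Z_{m+3}(3N)$.*

*Proof.* Write $z=\sum_{k=1}^N2^{k-1}d_k$, with each $d_k\in\{-1,0,1\}^m$ conforming to $z$. Call the auxiliary coordinates $p,q,e$. The gear is $F_1,\dots,F_N,B_N,\dots,B_1$, where
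$$\begin{aligned}
F_k&=2^{k-1}(d_k,\,1,\,1,\,-2k)\quad(k<N),&\qquad F_N&=2^{N-1}(d_N,\,1,\,0,\,-N),\\
B_k&=2^{k-2}(0,\,-2,\,-1,\,3k-1)\quad(k>1),&B_1&=2^{-1}(0,\,-2,\,0,\,2).
\end{aligned}$$
All the vectors in parentheses lie in $Z_{m+3}(3N)$.

Divide the range of $p$ into consecutive intervals $P_1,\dots,P_N$ and that of $q$ into $Q_1,\dots,Q_{N-1}$, where $P_k$ and $Q_k$ have length $2^{k-1}$. The move $F_k$ crosses $P_k$ and $Q_k$ upwards. The move $B_k$ crosses $P_k$ and $Q_{k-1}$ downwards. Here $Q_0$ and $Q_N$ are absent. Hence $p$ and $q$ return to their initial values.

Give $p$ slope $kM+\alpha_k$ on $P_k$, give $q$ slope $kM+\gamma_k$ on $Q_k$, and give $e$ slope $M$. Put $\gamma_0=\gamma_N=0$. The terms in $M$ cancel in every move. Summing this cancellation over the gear shows that $e$ also returns to its initial value. The slopes along the vectors in parentheses are
$$\langle d_k,u\rangle+\alpha_k+\gamma_k\quad\text{for }F_k,\qquad\qquad-2\alpha_k-\gamma_{k-1}\quad\text{for }B_k.$$

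Let $\kappa=-\langle z,u\rangle/\sum_k(2^{k-1}+2^{k-2})>0$. Set the slopes of $B_1,F_1,B_2,\dots,F_{N-1},B_N$ equal to $-\kappa$. This determines $\alpha_1,\gamma_1,\alpha_2,\dots,\alpha_N$ in turn. The total change over the gear is $\langle z,u\rangle$, so $F_N$ has slope $-\kappa$ too.

The numbers $\alpha_k,\gamma_k$ do not depend on $M$. For large $M$, the auxiliary functions are therefore convex, with all slopes in $[M/2,2NM]$. Rapidly increasing values of $M$ make any finite family of settings compatible. Apply Lemma 2.6. ∎

**Proposition 2.9.** *For every $k\ge1$ there is a matrix $D$ with $\mathcal O(k)$ rows and columns and entries in $\{-1,0,1\}$ such that:*

- *each column has at most three nonzero entries;*
- *each standard basis vector equals $Dx$ for some $|x|\le1$;*
- *some separable convex piecewise-affine $\Phi$ has a track along the columns that has no hops, stays in the unit cube and has length at least $\operatorname{tow}(k)$.*

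*Proof.* Three applications of $G\mapsto G^2+G$ take $1$ to $42$. Put $G_0=42$ and $G_{j+1}=2^{\lfloor G_j/3\rfloor}-1$. Since $2^{2t}-1\ge6\cdot2^t$ for $t\ge4$, we have $G_j\ge6\operatorname{tow}(j+2)$. By Example 2.4 and Lemmas 2.7 and 2.8, $Z_m(1)$ reaches $\operatorname{tow}(k)$ for $m=3k+5$.

To reduce the number of directions, add coordinates with basis vectors $r_1,\dots,r_{m-1}$, and put $r_0=r_m=0$. The moves $z_ie_i+r_i-r_{i-1}$, for $i=1,\dots,m$, form a gear for $z\in Z_m(1)$. A linear setting gives each of them slope $\langle z,u\rangle/m$. Lemma 2.6 now leaves at most $3m$ directions.

Take a track with hop length at most $1/2$. Add a coordinate $y_0$ that starts at $1$ and has a slope exceeding all other slopes in absolute value. Replace each hop by moves along the directions $\pm e_i-e_0$, all of which are descents. These directions also give the claim about basis vectors. ∎

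### 2.2 Cyclic Order and Exact Updates

It remains to make Algorithm 1 follow a given track. We limit each step by a gate, and we open the gates with a slowly moving clock.

*Proof of Theorem 2.1.* Take $D$, $\Phi$ and the track from Proposition 2.9. Let its $r$th step be $\ell_r$ times column $j_r$, for $r=1,\dots,P$. Then $\ell=\sum_r\ell_r\ge\operatorname{tow}(k)/3$.

Add a coordinate with slope $1$ that starts at $1$, and an *idle* column that lowers only this coordinate. Let $n$ be the number of columns and $y^0$ the starting point. Add steep penalties outside $[0,1]$, so that $\Phi$ has a minimizer in the unit cube. Fix $\kappa\in(0,1/2)$ such that the slope along each column, wherever the track uses it, is at most $-2\kappa$.

**Schedule.** We define the desired step $s_j(t)\ge0$ of $x_j$ in sweep $t$. Fix an integer $\rho>12\ell$. Phase $r$ lasts $T_r=\rho+\lfloor\ell_r/\varepsilon\rfloor$ sweeps. In its sweep $\tau$, column $j_r$ has step
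$$\frac{\ell_r}{T_r-\rho}\,\min\{1,\ \tau/\rho,\ (T_r-\tau)/\rho\}.$$
These steps sum to $\ell_r$. The idle column has step $\varepsilon$ within $\rho$ sweeps of the start or end of a phase. Its step falls linearly to zero over a further $\rho$ sweeps on either side. All other steps are zero.

Put $T=\sum_rT_r\ge\ell/\varepsilon$ and $v=1/(2T+2)$. For small $\varepsilon$:

- every sweep has a step of size at least $\varepsilon$;
- the idle steps total at most $4\rho(P+1)\varepsilon<1$;
- $|s_j(t+1)-s_j(t)|\le2\varepsilon/\rho<v$.

Put $s_0(t)=0$. For $j=0,\dots,n$, both $vt+s_j(t)$ and $vt-s_j(t)$ are strictly increasing in $t=0,\dots,T$. So there are convex piecewise-affine functions $\alpha_j,\beta_j$, with slopes bounded by $T+1$, such that
$$\partial\alpha_j\bigl(vt+s_j(t)\bigr)=\partial\beta_j\bigl(vt-s_j(t)\bigr)=[t-\tfrac12,\,t+\tfrac12].$$

**Objective.** With new variables $w_j,c_j,h,h'$, let
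$$\begin{aligned}
f={}&\Phi(y^0+Dx)\\
&+\sum_{j=1}^n\Bigl[\Lambda_1(x_j-w_j-c_j+c_0)^++\Lambda_1(w_j-x_j)^++\kappa(x_j-w_j)^+\Bigr]\\
&+\Lambda_2\sum_{j=0}^n\bigl[\alpha_j(c_j)+\beta_j(h-c_j)\bigr]\\
&+\Lambda_3\bigl[2(|h-h'|-v)^++|h-1|+|h'-1|\bigr].
\end{aligned}$$
Choose $\Lambda_1$ above the Lipschitz constant of the first line in each $x_j$. Then choose $\Lambda_2>n\Lambda_1$ and $\Lambda_3>(n+1)(T+1)\Lambda_2$. Finally, penalize each $c_j$ outside $[-1,2]$ steeply enough to keep its optimal value in that interval. The result has the form (1). Its matrix has $\mathcal O(k)$ rows and columns, has entries in $\{-1,0,1\}$, and does not depend on $\varepsilon$.

**The run.** Start from $x=w=0$, $h=0$, $h'=v$ and $c_j=s_j(0)$. Order the variables as $w,h,h',c,x$. By induction, sweep $t\le T$ proceeds as follows, and every minimizer is unique.

1. Each $w_j$ becomes $x_j$, because $c_j-c_0\ge0$.
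2. The clock becomes $h=2vt$ and then $h'=2vt+v$. At each of these points, the one-sided slopes of the last line are $\mp\Lambda_3$, which dominate the other terms.
3. Each $c_j$ becomes $vt+s_j(t)$. There the one-sided slopes of the third line are $\mp\Lambda_2$, which dominate the second line.
4. Each $x_j$ becomes $w_j+s_j(t)$. The second line confines its minimizer to $[w_j,w_j+s_j(t)]$. On this interval the slope is at most $-\kappa$, because the move is idle or is part of the track.

Thus none of the first $T$ sweeps terminates the algorithm.

**Distance to a minimizer.** The second line is minimized over $w$ at $w=x$. After this substitution, $x$ decouples from $(c,h,h')$. The first line has a minimizer with $|x|=\mathcal O(k)$. The remaining terms have one with $h=h'=1$ and all $c_j\in[-1,2]$. So the starting point is within distance $R=\mathcal O(k)$ of a minimizer.

Rescale the variables and the precision by $1/R$. At the new precision $\varepsilon$, there are at least $\operatorname{tow}(k)/(3R\varepsilon)$ non-terminating sweeps. Increasing $k$ by a constant absorbs the factor $3R$. ∎

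## 3 Positive Temperature

The squaring gear needs only one auxiliary slope at a time. It therefore works for the exponential objectives that underlie sum-product diffusion.

**Theorem 3.1.** *For every $k\ge1$ there are a matrix $A$ with $\mathcal O(k)$ rows and columns and entries in $\{-1,0,1\}$, and a vector $b$, with the following property. The function $\sum_ie^{a_i^Tx+b_i}$ is strictly decreasing along a sequence of coordinate moves of total length at least $2^{2^k}$, during which each $a_i^Tx$ stays in an interval of length $2$.*

*Proof.* Use $\varphi_i=w_i\cosh$, which is a sum of two exponentials, and tracks in $[-1,1]^m$. For even $G$, the first half of the track in Example 2.4 is descending if $w_1/w_2$ is large.

Lemma 2.6 holds for these functions when the settings are linear. First shorten each step slightly at its end, at the cost of a hop, so that its slope is bounded away from zero. Cut it into pieces so short that a setting chosen at the start of a piece works, with a margin, on the whole box of the piece. The function $w\cosh$ takes the finitely many required auxiliary slopes within $\mathcal O(1/w)$ of zero. Choose $w$ large to make the new hops short. Then choose $s$ so large that the auxiliary slopes stay within the margin during each gear.

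Apply the gear of Lemma 2.7 a total of $k+3$ times, and then the last gear in the proof of Proposition 2.9. Remove the hops as in that proof, using $w_0\cosh y_0$ on $[1/2,1]$ with large $w_0$. Since $k+3$ iterations of $G\mapsto G^2+G$ take $1$ to an even number at least $2^{2^{k+2}}$, the claim follows. ∎

**Remark 3.2.** In Theorem 3.1 we choose both the order and the step lengths. We do not claim that the matrices in §2 or §3 are those of a graphical model.

## 4 Finiteness of the Constant

**Theorem 4.1.** *For every finite $\mathcal D\subset\mathbb R^m$ there is $K$ such that, for every separable convex $\Phi$, every closed track has descent length at most $K$ times its hop length.*

A *circuit* of a subspace is a vector of norm $1$ in it with minimal support. Every vector of a subspace of $\mathbb R^m$ is a non-negative combination of at most $m$ circuits conforming to it (Rockafellar, 1969).

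*Proof of Theorem 2.2.* Put $y=(Ax,x)$, with zero functions on the last $n$ coordinates. Let $\mathcal D$ consist of the images of $\pm e_j$ and the circuits of $\{(Ax,x)\}$. Let $y^*$ be the image of a minimizer.

Take finitely many moves and replace an arbitrarily short end of each by a hop. They remain descents for $\Phi(y)+\eta|y-y^*|$ if $\eta>0$ is small. Continue to $y^*$ along a conforming decomposition into circuits $d$. These are also descents for the perturbed function, because convexity in each coordinate gives
$$\Phi(y+td)-\Phi(y)\le\Phi(y^*)-\Phi(y^*-td)\le0$$
along the way. Hop from $y^*$ to the start and apply Theorem 4.1. Finally, every nonzero update of Algorithm 1 is strictly descending, and every non-terminating sweep has length at least $\varepsilon$. ∎

We prove Theorem 4.1 by analyzing a limit of counterexamples. We use a countably saturated ultrapower ${}^*\mathbb R$ and Loeb measure (Goldblatt, 1998). The standard part $\operatorname{st}$ takes values in $[-\infty,\infty]$. We write $O(h)$ and $o(h)$ for finite and infinitesimal multiples of $h$.

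### 4.1 Flat Chains

For $p,q\in\mathbb R^m$, let $\chi_{pq}$ be the function on $[m]\times\mathbb R$ that equals $1$ on $\{i\}\times(p_i,q_i)$, equals $-1$ on $\{i\}\times(q_i,p_i)$, and is zero elsewhere. Integrals include summation over $i$.

A *cut* of the jump $p\to q$ divides these intervals into finitely many open *parts*, with signed lengths $\ell\in\mathbb R^N$. We identify a vector of $N$ numbers with a step function on the parts. A *catalog* $\mathcal W$ is a finite set of subspaces of spaces $\mathbb R^N$. A function $v$ on $[m]\times\mathbb R$ is *monotone* if each $v_i$ is non-decreasing.

**Lemma 4.2.** *Let $v$ be monotone, with values in an ordered real vector space. Suppose each jump of a finite sequence $p^0,\dots,p^n$ has a cut with $\ell\in W\in\mathcal W$, on which $v$ is a step function orthogonal to $W$. Then the number of values of $v$ on all these parts is bounded in terms of $m$ and $\mathcal W$.*

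*Proof.* A *plateau* is a maximal open interval, within the range of a coordinate, on which $v$ is constant. The hypotheses are finitely many homogeneous linear equations and strict inequalities in the plateau values. By the theorem of the alternative, we may take these values real.

If the lemma fails, there is a hyperfinite sequence with infinitely many plateaus. A *stretch* is an internal consecutive subsequence. It *meets* a plateau if its range meets the closure of the plateau. Its *spread* is the number of plateaus it meets.

Pass to a stretch of infinite spread for which the set $Q$ of coordinates with infinite spread is minimal. Replace each other coordinate by finitely many, by clipping it to each of its plateaus. For jump $k$, let $V_k$ be the image of its subspace $W$ under summation of the parts in each coordinate. Only finitely many subspaces $V_k$ occur. Pass again to a stretch of infinite spread, making $V=\sum_kV_k$ minimal. Discard the plateaus and coordinates that are no longer swept.

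A hyperfinite set of finite integers has a finite maximum. So minimality gives a finite $L$ such that the $V_k$ span $V$ on every stretch of spread at least $L$. It also shows that a large enough finite spread forces any prescribed finite spread in each coordinate of $Q$. One jump raises the spread by a bounded amount. Hence, for some finite $L'$, every stretch of spread at least $L$ contains a *window*, meaning a stretch of spread in $[L,L']$.

For a window $\Sigma$, let $\operatorname{osc}\Sigma$ be the largest difference between values that it meets in a single coordinate. At plateau endpoints, fix $v$ to be an adjacent plateau value. Orthogonality gives $\operatorname{dist}(v(p),V^\perp)=O(\operatorname{osc}\Sigma)$ for $p\in\Sigma$.

Also, $v(p)-v(p')$ conforms to $p-p'\in V$. The vectors conforming to members of $V$ form finitely many closed cones, each meeting $V^\perp$ only in zero. Therefore
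$$|v(p)-v(p')|=O\bigl(\operatorname{dist}(v(p)-v(p'),V^\perp)\bigr).$$
Take $p'$ in a window of least oscillation, and subtract from $v$ the projection of $v(p')$ onto $V^\perp$. This preserves the hypotheses. Now all values met by any window $\Sigma$ are $O(\operatorname{osc}\Sigma)$, uniformly.

Let $M$ be the largest absolute value of a plateau. By reflection, assume that some plateau has value $M$. Take a jump that sweeps part of it, and let $q$ be the endpoint that is higher in that coordinate. Call a window *near* if it lies in a stretch of finite spread containing $q$.

Suppose all near windows have oscillation at least $\eta M$, for some real $\eta>0$. Then each of them meets a point where some $v_i$, $i\in Q$, jumps by at least $\eta M/L'$. There are finitely many such points. But a stretch of large spread contains a stretch of large spread that avoids any one of them. Repeating this gives a near window avoiding them all, a contradiction.

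So $g=\operatorname{st}(v/M)$ is arbitrarily small on suitable near windows. In each coordinate, consider the first plateau above $q_i$ with $g>0$ and the first below $q_i$ with $g<0$, if they occur within finitely many plateaus. Choose a near window on which $|g|$ is less than its value on each of these plateaus and less than $1$. For a point $p$ of this window, $\chi_{pq}g\ge0$ everywhere, and $\chi_{pq}g>0$ on part of the plateau of value $M$. But every jump between $p$ and $q$ has $\int\chi g=0$ by orthogonality. This is a contradiction. ∎

### 4.2 Descending Chains

Now let $v\colon[m]\times\mathbb R\to{}^*\mathbb R$ be monotone. Write $p\succ q$, for a catalog $\mathcal W$, if there are a cut with $\ell\in W\in\mathcal W$, a hyperreal vector $c\perp W$ and a hyperreal $h>0$ such that
$$\int\chi_{pq}\operatorname{st}\frac{v-c}{h}<0.\tag{2}$$
An integral is *defined* if its positive or its negative part is finite. We call $h$ a *scale* of the jump. Clearly $p\not\succ p$.

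Let $c$ be any step function with $\int\chi c=0$. On a cut that refines it, let $S_n$ be the midpoint sum of $\chi v$ with $n$ equal subintervals in each part. By monotonicity, the integral in (2), if defined, equals $\lim_n\operatorname{st}(S_n/h)$. Passing to common refinements gives the following fact.

> **(∗)** If $p\succ q$, then for any such $c$ and any $h>0$, the integral in (2) is at most zero whenever it is defined. It is negative if $h=O(h')$ for some scale $h'$.

A *chain* is a finite or infinite sequence, possibly two-sided, with at least one jump and with $p^k\succ p^{k+1}$. Let $H_{\rm ch}$ be the convex additive subgroup of ${}^*\mathbb R$ generated by the scales of its jumps.

**Lemma 4.3.** *For every $\mathcal W$ there is a catalog $\mathcal W^+$ such that the following hold for every chain and every convex subgroup $H\supseteq H_{\rm ch}$.*

1. *The ranges of the moving coordinates split, up to finitely many points, into open intervals $P_1,\dots,P_N$. There are $W\in\mathcal W^+$ and $c\perp W$ such that $v-c\in H$ on these intervals and $\Lambda(p^k)-\Lambda(p^l)\in W$. Here $\Lambda_r(p)$ is the relevant coordinate of $p$ clipped to $\overline{P_r}$.*
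2. *Fix $\xi_r\in P_r$ and put*
$$\theta_h(p)=\sum_r\int_{\xi_r}^{\Lambda_r(p)}\operatorname{st}\frac{v-c}h.$$
*For all large $h\in H$, each summand has an affine lower bound and is continuous, as a map into $(-\infty,\infty]$, at finitely many points prescribed in advance. The sequence $\theta_h(p^k)$ is non-increasing and eventually finite. It is non-constant if $h$ is a scale.*
3. *Let $p^-$ be the first point or an accumulation point as $k\to-\infty$, and define $p^+$ likewise at the other end. Then $p^-\succ p^+$ for $\mathcal W^+$, with a scale at least as large as any given scale of the chain.*

*Proof.* (1) For the data of a jump in (2), we have $v-c\in H_{\rm ch}$ on the parts. Indeed, by monotonicity the integrand is nowhere $+\infty$. If $h'=|v-c|(\xi)$ is infinitely larger than $h$, then replacing $h$ by $h'$ makes the integrand non-positive everywhere and at most $-1$ on an interval. So $h'$ is a scale.

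Lemma 4.2, applied to finite subchains with values in ${}^*\mathbb R/H$, now gives boundedly many intervals $P_r$ on which $v$ is constant modulo $H$. Map the subspace of each jump to $\mathbb R^N$ by summing the parts within each $P_r$. Let $W$ be the sum of these images, which has finitely many possibilities. Let $c$ be the projection of $(v(\xi_r))_r$ onto $W^\perp$.

(2) Put $g=\operatorname{st}((v-c)/h)$. For large $h$, it is finite near the $\xi_r$ and near the prescribed interior points. This gives the affine bounds and continuity there. At endpoints, continuity follows by monotone convergence.

If $\theta_h(p^k)$ is finite, then $\theta_h(p^{k+1})-\theta_h(p^k)=\int\chi g$ is defined. By (∗) it is at most zero, and it is negative if $h$ is a scale of this jump.

Choose $k_0$ such that each $P_r$ is partly swept before $k_0$, and consider the last such jump for $P_r$. If it ends inside $P_r$, the summand is finite there for large $h$. Otherwise it reaches an endpoint. On its last part in $P_r$, for large $h$, the function $\chi g$ is at most $1$ plus the positive part of that jump's integrand in (2). The summand is again finite. So $\theta_h(p^{k_0})<\infty$, and the remaining claims follow.

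(3) Take $H=H_{\rm ch}$, prescribe $p^\pm$, and let $h$ be a large scale. Then $\theta_h(p^+)$ is finite and less than $\theta_h(p^-)$. This is (2) for the cut given by the $P_r$. To allow for unused intervals, include in $\mathcal W^+$ the intersections of $W$ with coordinate subspaces. ∎

### 4.3 From Short to Long Intervals

Fix internal increasing homeomorphisms $u_i$ of ${}^*\mathbb R$ and an internal path $y(t)$ of unit speed. The *view* with origin $y(s)$ and unit $\lambda$ consists of the function $v_i(x)=u_i(y_i(s)+\lambda x)$ and the points $\operatorname{st}((y(t)-y(s))/\lambda)$.

An interval $I=[s,t]$ *descends* if its endpoints are related by $\succ$ in the view with origin $y(s)$ and unit $|I|$. The relation is unaffected by shifting the origin by $O(|I|)$ or changing the unit by an appreciable factor. Indeed, an infinitesimal shift changes the integrand in (2) only at its discontinuities.

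A *frame* consists of an internal compact interval $J$, an internal set $E$ of exceptional times, a positive internal $1$-Lipschitz function $\delta$, a real subspace $V$ and a catalog $\mathcal W$. An interval $I=[s,t]\subseteq J$ is *clean* if $|I\cap E|=o(|I|)$. We require:

**(a)** Every clean interval with $t-s\le\delta(s)$ descends for $\mathcal W$.

**(b)** For some real $C$, every clean interval satisfies
$$\operatorname{dist}(y(t)-y(s),V)\le C(\delta(s)+\delta(t))+o(t-s).$$

**Proposition 4.4.** *For all $V$ and $\mathcal W$ there is a catalog for which every clean interval of every such frame descends.*

*Proof.* We use induction on $\dim V$. Let $S$ be the support of $V$ and $\Pi$ the orthogonal projection onto $V$. If $V=\{0\}$, skip Step 1.

**Step 1: Walls.** A *wall* is a set $\{y:\langle a,u(y)\rangle=\beta\}$ with $a\ne0$. It *meets* $J$ if it meets the bounding box $B$ of $y(J)$. The frame is *tight* for it if $y(t)$ is always within $2\delta(t)$ of it. In that case, strict monotonicity gives, for all $s,t\in J$,
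$$\min_{i:\,a_i\ne0}\operatorname{sign}(a_i)\,(y_i(t)-y_i(s))\le2\delta(s)+2\delta(t).\tag{3}$$

Given a list of boundedly many walls, it suffices to treat frames that are tight for all listed walls meeting $J$. To see this, use induction on the number of those walls. Let $D(t)$ be half the largest distance from $y(t)$ to one of them. A clean interval with $t-s\le D(s)$ is met by fewer walls, so it descends for a fixed catalog. Thus $\max(\delta,D)$ gives a tight frame with a larger catalog. This reduction only shrinks $J$ and raises $\delta$, so it preserves tightness for earlier lists. We use it three times.

*First list.* Take the walls $\langle a,u\rangle=0$ for the circuits $a$ of $V$. By (3) and conforming decomposition, (b) holds for the span of the circuits whose walls miss $J$. If this span is smaller than $V$, we are done by induction.

Otherwise each $i\in S$ lies in the support of a circuit $a$ with $\langle a,u\rangle>0$ on $B$. Let $u_i^0$ be the value of $u_i$ at the end of side $i$ of $B$ where $a_iu_i$ is least. Then $\langle a,u\rangle\ge|a_i||u_i-u_i^0|$ on $B$. Put $u_i^0=0$ outside $S$. On $B$, we have $\Pi u\ne0$. Both $|u_i-u_i^0|$, for $i\in S$, and $|\Pi u^0|$ are at most a constant times $|\Pi u|$. After reflecting coordinates, $u_i\ge u_i^0$ on $B$ for $i\in S$.

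*Second list.* Take the walls $u_i-u_i^0=u_l-u_l^0$ for distinct $i,l\in S$. For the resulting tight frame and its box $B$, put
$$\sigma=\max\Bigl\{\|\Pi u^0\|_\infty,\ \max_{i\in S}\min_B(u_i-u_i^0)\Bigr\}>0,\qquad b=u^0-\Pi u^0,\qquad\bar u=u-b.$$
Call $i\in S$ *wild* if $u_i-u_i^0$ takes the value $\sigma$ on $B$. Then $b\perp V$, and on $B$
$$|\Pi\bar u|\ge\kappa\sigma,\qquad\bar u_i\ge-\sigma\ \ (i\in S),\qquad\bar u_i\le2\sigma\ \ (i\in S\text{ not wild}),\tag{4}$$
where the real number $\kappa>0$ depends only on $V$. The wall of any two wild coordinates meets $B$, so they satisfy (3). We now keep $\sigma$ and the wild set fixed.

*Third list.* Take the walls $\bar u_i=j\eta\sigma$ for $i\in S$ and integers $|j|\le R/\eta+1$. The real numbers $R>2$ and $\eta>0$ will be chosen in Step 4 from $V$ and the current catalog. If one of these walls meets a tight frame, then (b) holds for $\{z\in V:z_i=0\}$, and induction applies. The remaining frames are met by none of these walls and still have the current catalog. For them, each $i\in S$ either has $\bar u_i\ge R\sigma$ on $B$ or oscillates there by at most $\eta\sigma$.

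**Step 2: Orbits.** Let $I$ be clean. In its view, consider an open time interval on which $\operatorname{st}(\delta/|I|)>0$. By (a) it can be subdivided into a chain, so it descends by Lemma 4.3(3). Cut $I$ at the first and last zero of $\operatorname{st}(\delta/|I|)$ and use that lemma again. It remains to treat the case $\delta=o(|I|)$ at both ends of $I$.

Subdivide $I$ by $t_{k+1}=t_k+\lambda_k$, where $\lambda_k=\delta(t_k)/2$. Let $\mu$ be the Loeb probability measure on the indices with weights $\lambda_k/|I|$. The shift $k\mapsto k+1$ is invertible and nonsingular modulo null sets. For almost every $k$, all pieces $k+j$ with $j\in\mathbb Z$ exist and are clean. In the view with origin $y(t_k)$ and unit $\lambda_k$, their endpoints form a chain $(p^j)$, the *orbit* of $k$. Put $\omega_j=\operatorname{st}(\lambda_{k+j}/\lambda_k)$. By (b) and (3), for a real $C$,
$$\operatorname{dist}(p^j-p^l,V)\le C(\omega_j+\omega_l),\qquad\min\{p_i^j-p_i^l,\ p_{i'}^l-p_{i'}^j\}\le C(\omega_j+\omega_l)\tag{5}$$
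for all wild $i,i'$.

We use three facts on invertible nonsingular transformations (Aaronson, 1997; Schmidt, 1977). Each involves countably many functions, so it can be applied on a standard Borel factor.

- *Hopf decomposition.* Almost every orbit is either *short*, with $\sum_{\mathbb Z}\omega_j<\infty$, or *long*, with both one-sided sums infinite. The long orbits form the conservative part.
- *Maharam recurrence.* For measurable $X$ with values in $\mathbb R^d$, almost every long orbit has *returns*: sequences $j\to\infty$ and $j\to-\infty$ along which $\omega_j\to1$ and $X(k+j)\to X(k)$.
- *Hurewicz's theorem.* For bounded measurable $X$, the conditional expectation on invariant sets is the $\omega$-weighted average of $X$. On short orbits the average is over $\mathbb Z$. On long orbits it is the limit of forward averages.

In particular, a long orbit has a mean velocity $\nu=\lim p^j/\sum_{0\le l<j}\omega_l$.

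Let $a(k)$ be a measurable shift-invariant vector. An *anchor* for $a$ is a measurable real function $x$ such that $\langle a,p^j\rangle=x(k)-\omega_jx(k+j)$. Along returns for $x$, we then have $\langle a,p^j\rangle\to0$.

Given a measurable $r\ge1$, call $a$ *capped* if, for some integer $C\ge0$,
$$x(k)=\sup_{j\ge0}\bigl(\langle a,p^j\rangle-C\omega_jr(k+j)\bigr)<\infty.$$
On long orbits, a capped vector has $\langle a,\nu\rangle\le0$, and it has an anchor where equality holds. Indeed, take the least $C$, which is invariant. Then $x(k)-\langle a,p^1\rangle-\omega_1x(k+1)\ge0$. By telescoping, the weighted averages of this quantity along returns tend to $-\langle a,\nu\rangle$. Where this limit is zero, Hurewicz's theorem, applied to a truncation, shows that the quantity vanishes almost everywhere.

By (5), each $a\perp V$ and its negative are capped, so $a$ has an anchor. If $V=\{0\}$, almost every orbit therefore has a common accumulation point at its two ends. This contradicts Lemma 4.3(3) and settles the base case.

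**Step 3: Mean decrease.** Let $\bar v=v-b$ and $g=\operatorname{st}(\bar v/\sigma)$ on $S$, with $g=0$ outside $S$. For $L\ge2$, let $f_L$ be the conditional expectation of $\int\chi_{0p^1}\min(g,L)$. We claim that almost everywhere
$$f_L\le2,\qquad f_L\to f_\infty\le0,\qquad f_\infty=0\ \Rightarrow\ \text{all scales of the orbit are }o(\sigma).\tag{6}$$

A short orbit has endpoints $p^-\succ p^+$. By (5), their difference lies in $V$, and its wild entries have a common sign. By (4), $\int\chi_{p^-p^+}g$ is defined and is the limit of the truncated integrals. Thus (∗) and Lemma 4.3(3) give the last two claims. If the wild coordinates rise, truncation only lowers the integral. If they fall, the integrand is at most $2$. This gives the first claim.

Now consider long orbits. By exhaustion, split them into invariant sets, each with a fixed set $F\subseteq S$ such that:

- coordinates outside $F$ have anchors;
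- coordinates in $F$ have no anchor on any invariant subset of positive measure.

Put $V_0=\{z\in V:z_i=0\text{ for }i\notin F\}$. The anchors give $\operatorname{dist}(p^j,V_0)\le r(k)+\omega_jr(k+j)$ for a measurable $r\ge1$. This distance tends to zero along returns.

Each $i\in F$ moves, and $g_i$ is constant on the interior of its range. Otherwise, take the first rational, in a fixed enumeration, that lies strictly between two values of $g_i$. The point where $g_i$ passes it would be an anchor. Hence
$$f_L=\sum_{i\in F}\min(g_i,L)\,\nu_i.$$
By (5), the wild entries of $\nu$ have a common sign.

Let $H_0$ be the convex subgroup generated by $\sigma$ and the values of $\bar v_i$, $i\in F$, on the interiors of their ranges. Apply Lemma 4.3 with $H$ the larger of $H_0$ and $H_{\rm ch}$, prescribing the point $p^0$. Each $i\in F$ has a single interval. For large $h\in H$,
$$\theta_h(p^j)=\sum_{i\in F}\int_{\xi_i}^{p_i^j}\operatorname{st}\frac{\bar v_i}h+e_j,\tag{7}$$
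where $e_j\ge-C'(1+\operatorname{dist}(p^j,V_0))$ and $e_j\to e_0$ along returns.

To verify these properties, note that $e_j$ consists of a constant, the summands outside $F$, and a linear function of $\Lambda(p^j)-\Lambda(p^0)\in W$. The linear function has coefficients $\operatorname{st}((b-c)/h)$ on $F$. It vanishes on those vectors of $W$ that are supported on $F$ and lie in $V$, since both $b$ and $c$ are orthogonal to them. So it is $O(\operatorname{dist}(p^j,V_0))$.

If $H\ne H_0$, take a large scale $h\notin H_0$. Then the sum in (7) vanishes, so $\theta_h(p^j)$ has the same limit at both ends. This contradicts Lemma 4.3(2). Hence $H=H_0$, and two cases remain.

*All $g_i$ with $i\in F$ are finite.* Take $h=\sigma$. Since (7) is eventually bounded above, the vector $(g_i)_{i\in F}$ is capped. So $f_\infty\le0$. Where equality holds, this vector has an anchor, and returns show that $\theta_\sigma(p^j)$ is constant. Then $\sigma$ is not a scale, so all scales are $o(\sigma)$.

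*Some $g_i$ with $i\in F$ is infinite.* Take a large $h=\bar v_i(\xi)$ with $i\in F$ and $\sigma=o(h)$. The integrands in (7) are non-negative, and they vanish for coordinates that are not wild. The $i$th is at least $1$ beyond $\xi$. If $p_i^j>C(1+\omega_j)$, then (5) bounds the other wild coordinates below by $-C(1+\omega_j)$. Their integrals are then at least $-O(1+\omega_j)$. Thus (7) shows that coordinate $i$ is capped. It has no anchor, so $\nu_i<0$ and $f_\infty=-\infty$.

If some wild $\nu_i$ is positive, we are in the first case and $f_L\le f_\infty\le0$. Otherwise (4) gives $f_L\le2$. This proves (6).

In the view of $I$, the displacement $z$ lies in $V$, and its wild entries have a common sign. Telescoping and Fatou's lemma give
$$\int\chi_{0z}\,g=\lim_L\int f_L\,d\mu\le\int f_\infty\,d\mu.$$
If the right side is negative, then $I$ descends, with one part per moving coordinate, $c=b$ and $h=\sigma$. Otherwise, almost every orbit has only scales that are $o(\sigma)$.

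**Step 4: The dimension drops.** For such an orbit, apply Lemma 4.3(1) with $H=o(\sigma)$. Let $T$ sum the entries belonging to each coordinate. Consider the cones of vectors $\ell\in W$ such that $T\ell\in V$, the entries in each coordinate have a prescribed common sign, and all wild coordinates have the same sign.

By (5), $\Lambda(p^j)-\Lambda(p^l)$ violates the constraints of one such cone by $O(\omega_j+\omega_l)$. The distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman, 1952). So this vector is within $O(\omega_j+\omega_l)$ of the cone.

Let $\mathcal Z$ consist of the vectors $Te$, where $e$ has norm $1$ and spans an extreme ray of any such cone. This set is finite and can be taken to depend only on $V$ and $\mathcal W$. Each ray of our orbit is orthogonal to both $b$ and $c$, so $\sum_re_r\bar v(\xi_r)=o(\sigma)$. Put $z=Te$.

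- If some $\bar u_i\ge R\sigma$ on $B$, then $i$ is wild, and (4) gives $R|z_i|\le2$. Choose $R$ so large that this forces $z_i=0$ for all $z\in\mathcal Z$.
- Otherwise, fix $y\in B$. Then $|\langle z,\bar u(y)\rangle|\le2\eta\sigma$. By (4), for small $\eta$ the members of $\mathcal Z$ satisfying this inequality cannot span $V$.

In both cases there is a proper subspace $V'\subset V$, taken from a finite list, such that $\operatorname{dist}(p^j-p^l,V')\le C''(\omega_j+\omega_l)$ on almost every orbit. Neither $V'$ nor the real number $C''$ depends on the orbit.

For an integer $n$, call $k$ *bad* if $k-n$ or $k+n$ is out of range, or if
$$\operatorname{dist}\bigl(y(t_{k+j})-y(t_{k+l}),V'\bigr)\le C''(\lambda_{k+j}+\lambda_{k+l})+\lambda_k/n\tag{8}$$
fails for some $|j|,|l|\le n$. For each finite $n$, the bad indices have infinitesimal weight. By overspill, this also holds for some infinite $n$. Add their pieces to $E$. The interval $I$ remains clean.

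Let $[s,t]\subseteq I$ be clean for the new set $E$. Removing its incomplete end pieces costs $O(\delta(s)+\delta(t))$. In each consecutive full group of $\lfloor n/3\rfloor$ indices, cut at an index with least $\lambda_k$. The values $\lambda_k$ at the cuts sum to $o(t-s)$. Each resulting block has at most $n$ indices, so it either satisfies (8) or lies in $E$. Summing over the blocks proves (b) for $V'$. By induction, $I$ descends. ∎

*Proof of Theorem 4.1.* Shorten each descent step slightly at its end, and approximate $\Phi$ locally uniformly. We may then assume that each $u_i=\varphi_i'$ is an increasing homeomorphism of $\mathbb R$. If the theorem fails, there is an internal closed track whose hops make up an infinitesimal fraction of its length.

Let $\delta(t)$ be the larger of $\tau$ and the distance in time to the nearest vertex. Let $E$ consist of the hops and the $3\tau$-neighborhoods of the vertices. For small enough $\tau>0$, the whole track is clean. Condition (b) holds with $V=\mathbb R^m$.

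A clean interval as in (a) lies within one descent step, with unit direction $z$. Use one part for each moving coordinate, let $W$ be spanned by $z$, and put $h=-\langle z,v(z/2)\rangle$. Let $c$ be the projection of $v(z/2)$ onto $W^\perp$, so that $v(z/2)-c=O(h)$. For $1/2<s<1$, each $z_i(v_i(sz_i)-v_i(z_i/2))$ lies in $[0,h]$. The integrand in (2) is therefore bounded above, and its integral is at most $-1/2$. This proves (a).

By Proposition 4.4, the whole track descends. But its endpoints coincide, a contradiction. ∎

## 5 Conclusion

For sums of convex ridge functions with a minimizer, coordinate descent terminates in $\mathcal O(R/\varepsilon)$ sweeps, with a constant that depends only on the matrix. We showed that this constant cannot be bounded by any elementary function of the matrix size, even for entries in $\{-1,0,1\}$, cyclic order and exact updates. For sums of exponentials and freely chosen descent steps, the corresponding length bound is already at least doubly exponential.

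Our upper bound is not explicit, so we do not know whether a tower is the true order of growth. The hard functions depend on $\varepsilon$ and have enormously many pieces, so our results leave room for much better bounds on specific losses. In particular, they do not decide whether the exponential constant is necessary for max-sum diffusion itself.
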